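# A Topological Lower Bound for Density-Robust Spherical Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical coordinates turn a degree-two persistent cohomology class into a map from data to $S^2$. Nordwald, García-Redondo and Monod recently made them empirically robust to the sampling density and left open whether this robustness can be guaranteed. We show that no method has a guarantee that holds uniformly over noisy samples of smooth spheres. We construct an explicit compact three-parameter family of smooth $2$-spheres in $\mathbb R^6$, with no uniform bound on their reach. Each has a $\sqrt2$-Lipschitz coordinate and a sampling density that varies by a factor of at most $3$. For every method, sample size and positive level of Gaussian noise, there is a member on which the optimally aligned output misses any prescribed coordinate by at least $\pi/16$ in the uniform distance, with probability at least $1/2$. This probability is optimal. The same holds for $S^d$ whenever $d\ge2$. In contrast, uniformly consistent methods exist for circular coordinates on finite-dimensional families, and for two-parameter families of $2$-spheres, provided the family is compact and its cohomology class varies continuously. On families of higher-dimensional manifolds with bounded reach, we force the maximal error $\pi$ with probability arbitrarily close to $1$.

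## 1. Introduction

Persistent cohomology detects the holes in a data set and also supplies maps that wrap the data around them. A class in degree one yields a circle-valued coordinate [3], and a class in degree two yields a spherical [19] or projective [17] one. Such a coordinate describes the underlying shape only if a second sample leads to nearly the same map, up to a rotation. In degree one, this requirement is increasingly well understood. Uneven sampling can be corrected by weighting [16] or subsampling [1], and harmonic smoothing is consistent under uniform sampling [12]. The nerve map behind several of these constructions is also stable [13].

Nordwald, García-Redondo and Monod [14] carried the subsampling approach from $S^1$ to $S^2$. Their approximation theorem bounds the error of the alignment step by $(1+\pi)\sqrt{L^*}$, where the Procrustes loss $L^*$ measures the disagreement between subsample coordinates. It does not say that independently computed coordinates agree. The authors leave open whether the robustness they observe can be proved, and they propose extensions to higher-dimensional targets. One might hope for a guarantee as general as the stability of the barcode, which requires no bound on the reach of the shape.

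In this paper, we show that no method admits such a guarantee. The starting point is that noise makes folding look like oversampling. A uniformly sampled sphere that is folded tightly onto itself resembles a round sphere sampled more densely where there are more sheets. We assemble such folds into a closed family that carries the nonzero element of $\pi_4(S^2)$. Each member has a well-behaved coordinate, but coordinates cannot be chosen continuously across the family. An accurate method would produce such a choice.

**Contributions.** Throughout, the noise is Gaussian with any positive variance, and guarantees are uniform over a compact family of instances whose cohomology class varies continuously (Definition 2.1).

1. We prove a dichotomy. Either a family admits a uniformly consistent density-robust method, or every method has error at least $\pi/16$ with probability at least $1/2$ on some instance, at every sample size (Theorem 3.3).
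2. For each $d\ge2$, we give a three-parameter family of smooth $d$-spheres on the negative side (Theorem 3.7). For $d=2$ and Lipschitz ground truth, we also bound the mean squared Procrustes error from below, independently of the noise level (Corollary 3.8).
3. We show that the example needs its main features. There is no finite-dimensional example for circular coordinates or for $C^1$-continuous families of $2$-spheres, and no example of $2$-spheres with two parameters (Theorem 4.2). For shapes of higher dimension, even smooth families can be obstructed (Theorem 4.3).

To our knowledge, these are the first lower bounds for spherical coordinates that apply to all methods. Topological sources of instability have been studied for other data-analytic maps [6] and for canonicalization [5]. Applying topology to the output distribution of an algorithm is an idea from replicable learning [2, 4]. Our gluing lemma adapts the averaging of projections used for approximate vector bundles [20]. The homotopy-theoretic phenomenon behind our family, a spherical fibration over $S^3$ that comes from no vector bundle, is classical [7].

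**Outline.** Section 2 sets up the statistical problem. Section 3 proves the dichotomy and the lower bound, and Section 4 examines their sharpness. Section 5 discusses limitations and open questions.

## 2. Background

This section recalls the construction of [14], specifies what we mean by a guarantee, and lists the classical results that we use.

### 2.1. Spherical Coordinates

The construction of [19] selects a prominent degree-two class of a Vietoris–Rips filtration, represents it by a map to $S^2$, and smooths that map. In [14], this is done on many subsamples drawn by rejection sampling. The resulting maps are extended by a kernel formula, aligned and averaged. We abstract from these steps as follows.

Fix $d\ge1$. A *shape* is a closed connected smooth submanifold $\mathcal M\subset\mathbb R^N$ with $H^d(\mathcal M;\mathbb Z)\cong\mathbb Z$. A *coordinate* is a continuous map $\mathcal M\to S^d$ that induces an isomorphism on $H^d$. Every coordinate is surjective.

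Let $\mathcal C=C(\mathbb R^N,\mathbb R^{d+1})$, with locally uniform convergence. We call $\Psi\in\mathcal C$ *valid* on $\mathcal M$ if it has no zero there and $\bar\Psi=\Psi/\|\Psi\|$ restricts to a coordinate. By the Tietze theorem, every coordinate arises in this way. The *aligned distance* is

$$D_{\mathcal M}(\Psi,\Psi')=\min_{R\in O(d+1)}\ \max_{y\in\mathcal M}\ \angle\big(\Psi(y),R\Psi'(y)\big)$$

if both maps are valid, and $\pi$ otherwise. It satisfies the triangle inequality.

### 2.2. Models and Procedures

**Definition 2.1 (Model).** A *model* consists of shapes $\mathcal M_p$ and probability measures $\mu_p$ with support $\mathcal M_p$, indexed by a compact metric space $B$. We require that $\mathcal M_p$ be continuous in the Hausdorff distance, that $\mu_p$ be weakly continuous, and that

$$\{(p,\Psi):\Psi\text{ is valid on }\mathcal M_p\}$$

be open in $B\times\mathcal C$.

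The last condition says that the cohomology class does not jump. Writing $D_p=D_{\mathcal M_p}$, it implies that $D_p(\Psi,\Psi')$ is upper semicontinuous in $(p,\Psi,\Psi')$. Let $\mathfrak M=\{\mathcal M_p:p\in B\}$, with the Hausdorff distance. The map $B\times\mathcal C\to\mathfrak M\times\mathcal C$ is closed, so validity is an open condition over $\mathfrak M$ as well.

Under the law $\mathbb P_p$, we observe

$$Y_j=X_j+\sigma Z_j,\qquad j=1,\dots,n,$$

where $\sigma>0$, the $X_j$ have law $\mu_p$, the $Z_j$ are standard Gaussian vectors, and all are independent. A *procedure* is a measurable function $\widehat\Psi$ of the data and an independent random seed, with values in $\mathcal C$. It may use the model and $\sigma$, and it need not be efficient or equivariant.

A sphere-valued output that is continuous on an open set $U$ defines an element of $\mathcal C$ after multiplication by $\min\{1,\operatorname{dist}(\cdot,U^c)\}$. Hence the kernel-extended coordinates of [14] and their consensus are procedures. Outputs defined only on the data are treated in Corollary 3.8.

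**Definition 2.2 (Density robustness).** A model *admits density-robust coordinates* if there are targets $\Psi_{\mathcal M}\in\mathcal C$, depending only on the shape, and procedures $\widehat\Psi_n$ such that, for every $\varepsilon>0$,

$$\sup_{p\in B}\ \mathbb P_p\big(D_p(\widehat\Psi_n,\Psi_{\mathcal M_p})\ge\varepsilon\big)\longrightarrow0\qquad\text{as }n\to\infty.$$

A *selection over $B$* is a continuous map $B\to\mathcal C/O(d+1)$ whose value at each $p$ is valid on $\mathcal M_p$. Selections over $\mathfrak M$ are defined in the same way, and they pull back to selections over $B$.

### 2.3. Topological Tools

**(T1)** Suppose that a normally framed embedded circle in $\mathbb R^m$, $m\ge4$, bounds a framed surface in $\mathbb R^m\times[0,1]$. Then its tangent vector and normal frame form a non-contractible loop in $GL_m(\mathbb R)$ [18].

**(T2)** We have $\pi_2(O(m))=0$. For $d\ge2$, suspension $\pi_4(S^2)\to\pi_{d+2}(S^d)$ is an isomorphism. Composing a map $S^3\to S^2$ with a self-map of $S^2$ of degree $k$ multiplies its Hopf invariant by $k^2$ [10, 22].

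**(T3)** The inclusion of $O(3)$ in the space of self-maps of $S^2$ of degree $\pm1$ is bijective on $\pi_0$ and $\pi_1$ [9]. Its inclusion in the diffeomorphism group of $S^2$ is a homotopy equivalence [21]. By smoothing, the same holds for $C^1$ diffeomorphisms.

**(T4)** A free action of a compact Lie group on a metrizable space defines a principal bundle [8]. This applies to $O(d+1)$ acting on the maps in $\mathcal C$ whose values span $\mathbb R^{d+1}$, which include all valid maps.

**(T5)** Every open cover of a compact metric space of covering dimension at most $k$ has a finite open refinement that is a union of $k+1$ families of pairwise disjoint sets [15]. In every open cover of $\mathbb R^r$ by sets of uniformly bounded diameter, some $r+1$ members have a common point [11].

## 3. A Lower Bound for Spherical Coordinates

The proof has two parts. We first show that a moderately accurate procedure can be averaged into a selection. We then construct a model that has no selection.

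### 3.1. Aligning and Averaging in Families

In the lower bounds for procedures, noise enters only through the following observation.

**Lemma 3.1.** *For every procedure and every open set $\mathcal O\subset B\times\mathcal C$, the function $p\mapsto\mathbb P_p((p,\widehat\Psi)\in\mathcal O)$ is lower semicontinuous.*

*Proof.* Let $p_k\to p$. The densities of the noisy observations converge pointwise, so $\mathbb P_{p_k}\to\mathbb P_p$ in total variation by Scheffé's lemma. If $(p,\Psi)\in\mathcal O$, then $(p_k,\Psi)\in\mathcal O$ for all large $k$. The claim follows from Fatou's lemma under $\mathbb P_p$. ∎

The rotations that align nearby coordinates need not be compatible with one another. We therefore average certain subspaces that do not depend on a reference frame.

**Lemma 3.2 (Gluing).** *Let $U_1,\dots,U_m$ be an open cover of $B$, and let $\Psi_1,\dots,\Psi_m\in\mathcal C$. Suppose that for every $a\in B$ there is $\Phi_a\in\mathcal C$ with*

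$$D_a(\Phi_a,\Psi_i)<\pi/8\qquad\text{whenever }a\in U_i.$$

*Then there is a selection over $B$. The same holds with $\mathfrak M$ in place of $B$.*

*Proof.* Choose a partition of unity $\chi_i$ with compact supports $F_i\subset U_i$. The map $\Psi_i$ has no zero on the compact set $\bigcup_{p\in F_i}\mathcal M_p$. After multiplying it by a positive function, we may assume that it has norm one there. Put $H=(\mathbb R^{d+1})^m$ and

$$w_p=\big(\sqrt{\chi_i(p)}\,\Psi_i\big)_{i=1}^m:\mathbb R^N\to H.$$

This map has norm one on $\mathcal M_p$. Let $\Gamma_p\subset H$ be the cone of nonzero vectors that make an angle less than $\pi/8$ with $w_p(y)$ for some $y\in\mathcal M_p$.

Fix $a\in B$. For each $i$ with $a\in F_i$, choose $R_{a,i}\in O(d+1)$ such that $\angle(\Psi_i,R_{a,i}\Phi_a)<\pi/8$ on $\mathcal M_a$. Choose a neighborhood $W_a$ of $a$ that misses the other sets $F_i$, and on which $\Phi_a$ stays valid and these inequalities persist. For $p\in W_a$, define the isometric embedding

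$$J_a:\mathbb R^{d+1}\to H,\qquad J_au=\big(\sqrt{\chi_i(p)}\,R_{a,i}u\big)_i,$$

with zero entries when $a\notin F_i$. Let $V_a$ be its image, where we suppress the dependence on $p$. Averaging inner products gives

$$\angle\big(w_p(y),J_a\bar\Phi_a(y)\big)<\pi/8\qquad(y\in\mathcal M_p).\tag{1}$$

Since $\bar\Phi_a$ maps $\mathcal M_p$ onto $S^d$, it follows that $V_a\setminus\{0\}\subset\Gamma_p$. It also follows that every vector of $\Gamma_p$ makes an angle less than $\pi/4$ with $V_a$.

Let $Q_a$ be the symmetric operator equal to $1$ on $V_a$ and to $-1$ on $V_a^\perp$. Its quadratic form is positive or negative according to whether the angle to $V_a$ is below or above $\pi/4$. In particular, it is positive on $\Gamma_p$. If $p\in W_a\cap W_{a'}$, every nonzero vector of $V_{a'}$ makes an angle less than $\pi/4$ with $V_a$, and hence an angle greater than $\pi/4$ with $V_a^\perp$. Thus $Q_{a'}$ is negative definite on $V_a^\perp$.

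Take a finite partition of unity $s_a$ subordinate to the sets $W_a$, and put

$$Q(p)=\sum_a s_a(p)\,Q_a.$$

For $p\in W_a$, this form is positive on $\Gamma_p\supset V_a\setminus\{0\}$ and negative definite on $V_a^\perp$. It is therefore nondegenerate, with exactly $d+1$ positive eigenvalues. The orthogonal projection $\Pi_p$ onto its positive spectral subspace $V(p)$ is continuous in $p$ and annihilates no vector of $\Gamma_p$.

By (1), the segment from $w_p(y)$ to $J_a\bar\Phi_a(y)$ lies in $\Gamma_p$. On $\mathcal M_p$, the map $\Pi_pw_p$ is therefore homotopic to $\Pi_pJ_a\bar\Phi_a$ through maps without zeros. Moreover, $\Pi_pJ_a:\mathbb R^{d+1}\to V(p)$ is an isomorphism. Hence $\Pi_pw_p$, written in an orthonormal basis of $V(p)$, is valid on $\mathcal M_p$. Its class modulo $O(d+1)$ is independent of the basis. This class is continuous in $p$, because bases can be chosen continuously near each point.

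The measures played no role, so the proof also applies over $\mathfrak M$. ∎

These two lemmas reduce the statistical question to a topological one.

**Theorem 3.3 (Dichotomy).** *Fix a model and $\sigma>0$.*

1. *If there is a selection over $\mathfrak M$, the model admits density-robust coordinates.*
2. *Otherwise, for every $n$, every procedure, and all targets $\Psi_p$ depending only on $\mathcal M_p$, some $p\in B$ satisfies*
$$\mathbb P_p\big(D_p(\widehat\Psi,\Psi_p)\ge\delta\big)\ge\kappa\qquad\text{with }(\delta,\kappa)=(\pi/16,\,1/2).\tag{2}$$
3. *If there is no selection over $B$, the conclusion of part 2 holds for arbitrary targets $\Psi_p$. If also $\dim B\le k$, it holds with $(\delta,\kappa)=(\pi/8,\,1/(k+1))$ as well.*

*Proof.* For part 1, let the targets represent the selection. The law $\nu_p$ of one observation determines $\mu_p$ by Fourier inversion, and hence determines $\mathcal M_p$. By compactness and upper semicontinuity, $D_p(\Psi_{\mathcal M_a},\Psi_{\mathcal M_p})$ tends to zero uniformly as the bounded-Lipschitz distance between $\nu_a$ and $\nu_p$ tends to zero. The family $(\nu_p)$ is tight, so the empirical measure converges to $\nu_p$ in this distance, in probability and uniformly in $p$. From a countable dense subset of $B$, choose the first $a$ for which $\nu_a$ minimizes the distance to the empirical measure up to $1/n$. The output $\Psi_{\mathcal M_a}$ has the required property.

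For the other parts, suppose that (2) fails for every $p$. By Lemma 3.1,

$$U_p=\big\{a\in B:\mathbb P_a\big(D_a(\widehat\Psi,\Psi_p)<\delta\big)>1-\kappa\big\}$$

is an open neighborhood of $p$.

First let $(\delta,\kappa)=(\pi/16,1/2)$. For $a\in U_p$, the events $D_a(\widehat\Psi,\Psi_p)<\delta$ and $D_a(\widehat\Psi,\Psi_a)<\delta$ both have probability above $1/2$ under $\mathbb P_a$. They intersect, so $D_a(\Psi_a,\Psi_p)<\pi/8$. Lemma 3.2, applied to a finite subcover with $\Phi_a=\Psi_a$, gives a selection over $B$.

If the targets depend only on the shape, then $U_p$ contains every $a$ with $\mathcal M_a=\mathcal M_p$. Since $B\to\mathfrak M$ is closed, $U_p$ contains the preimage of a neighborhood of $\mathcal M_p$. The same argument then gives a selection over $\mathfrak M$.

Finally, let $(\delta,\kappa)=(\pi/8,1/(k+1))$. By (T5), refine $(U_p)$ to a finite cover in which each point $a$ lies in at most $k+1$ sets. The corresponding events have a common outcome under $\mathbb P_a$. Taking $\Phi_a$ to be the output at that outcome, Lemma 3.2 again gives a selection over $B$. ∎

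### 3.2. Folded Spheres

**The folding maps.** Identify $\mathbb C$ with the span of $1$ and $\mathbf i$ in the quaternions. Write a point of $S^2$ as a unit imaginary quaternion $x=x_1\mathbf i+\xi\mathbf j$, with $x_1\in\mathbb R$ and $\xi\in\mathbb C$. For a parameter $b=(b_0,\beta)$ in the unit sphere of $\mathbb R\times\mathbb C$, define

$$q_b(x)=b_0+x_1\mathbf i+\beta\xi\,\mathbf j,\qquad f_b(x)=q_b(x)\,x\,q_b(x)^{-1}.$$

Since $|q_b(x)|^2=1+b_0^2x_1^2$, the maps $f_b:S^2\to S^2$ are jointly smooth in $(b,x)$. They fix the poles $\pm\mathbf i$. The map $f_{(0,1)}$ is the identity, so every $f_b$ has degree one.

For $d\ge3$, regard $S^d$ as a subset of $\mathbb R^3\times\mathbb R^{d-2}$, and send $(x,v)$ to the normalization of

$$\big(e^{-1/|x|}f_b(x/|x|),\ v\big),$$

where the first entry is zero at $x=0$. This smooth map is the $(d-2)$-fold suspension of $f_b$, followed by a fixed homeomorphism homotopic to the identity. We denote it by $f_b$ as well.

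**Lemma 3.4.** *For every $b$ and almost every $y\in S^d$, the number $m_b(y)=\#f_b^{-1}(y)$ lies between $1$ and $3$.*

*Proof.* It suffices to treat $d=2$. Conjugation by $e^{\mathbf i\phi/2}$ multiplies $\xi$ by $e^{\mathbf i\phi}$ and commutes with the map $q_b$. Hence $f_b$ commutes with rotations about the $\mathbf i$-axis.

The $\mathbf i$-component of $q_b(x)\,x\,\overline{q_b(x)}$ is a polynomial in $x$ of degree at most three that is invariant under these rotations. Substituting $|\xi|^2=1-x_1^2$ turns it into a polynomial $h_b(x_1)$ of degree at most three. For $|y_1|<1$, the latitude $x_1$ is mapped to the latitude $y_1$ exactly when

$$h_b(x_1)-y_1(1+b_0^2x_1^2)=0.$$

Because the poles are fixed, the left side has opposite signs at $x_1=\pm1$. It therefore has between one and three roots in $(-1,1)$. By equivariance, each root contributes exactly one preimage of $y$. ∎

Each fold can be undone by a homotopy. The next lemma shows that they cannot all be undone at once.

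**Lemma 3.5.** *For $d\ge2$, the map $f:S^2\times S^d\to S^d$, $(b,x)\mapsto f_b(x)$, is not homotopic to the projection $(b,x)\mapsto x$.*

*Proof.* Let $d=2$. We first show that $u=q/|q|:S^2\times S^2\to S^3$ is not null-homotopic. The preimage of $\mathbf j$ is the circle

$$C=\{b_0=x_1=0,\ \beta=e^{-\mathbf i\phi},\ \xi=e^{\mathbf i\phi}\}\subset\mathbb R^2\times\mathbb C^2.$$

Along $C$, the differential of $u$ sends the vectors $\partial_{b_0}$, $\partial_{x_1}$ and $(\mathbf i\beta,\mathbf i\xi)$ to $1$, $\mathbf i$ and $2\mathbf k$. Thus $\mathbf j$ is a regular value, and these vectors give the induced framing. Adding the normals $(\beta,0)$ and $(0,\xi)$ of $S^2\times S^2$ frames $C$ in $\mathbb R^6$. A null-homotopy of $u$, made transverse to $\mathbf j$, would exhibit this framed circle as a framed boundary.

The tangent vector of $C$ is $(-\mathbf i\beta,\mathbf i\xi)$. All six vectors are obtained from their values at $\phi=0$ by applying the identity on $\mathbb R^2$ and

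$$\operatorname{diag}(e^{-\mathbf i\phi},e^{\mathbf i\phi})\in SU(2)$$

on $\mathbb C^2$. Since $SU(2)$ is simply connected, they form a contractible loop. By (T1), $u$ is not null-homotopic.

Now consider the circle bundle

$$S^3\times S^2\to S^2\times S^2,\qquad(v,x)\mapsto(vxv^{-1},x).$$

A homotopy from $f$ to the projection would lift to a homotopy from $u$ to a map $u'$ such that $u'(b,x)$ commutes with $x$. Then $u'=\cos\lambda+x\sin\lambda$ for a continuous map $\lambda:S^2\times S^2\to\mathbb R/2\pi\mathbb Z$. This map lifts to $\mathbb R$, so $u'$ is null-homotopic, a contradiction.

For $d\ge3$, note that $b\mapsto f_b$ is a family of based maps of $S^2$. By what we have shown, it represents a nonzero element of $\pi_2(\Omega^2S^2,\mathrm{id})\cong\pi_4(S^2)$. By (T2), its suspension is nonzero in $\pi_2(\Omega^dS^d,\mathrm{id})$. If $d\ge4$, then $\pi_3(S^d)=0$, and the evaluation fibration shows that it remains nonzero in the space of unbased maps. The case $d=3$ follows, since a homotopy for $d=3$ would suspend to one for $d=4$. ∎

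**Separating the sheets.** We now use a second copy of $\mathbb R^{d+1}$ to turn the folds into embedded spheres.

**Definition 3.6 (The folded model $\mathcal F_d$).** For $b\in S^2$ and $-1\le t\le\pi/2$, put $t_+=\max\{t,0\}$ and

$$\iota_{b,t}(x)=\big(\cos t_+\,f_b(x),\ \sin t_+\,x\big),\qquad\mathcal M_{b,t}=\iota_{b,t}(S^d)\subset\mathbb R^{2d+2}.$$

For $t>0$, the map $\iota_{b,t}$ is a smooth embedding, and $\mu_{b,t}$ is the uniform measure on its image. For $t\le0$, the shape is the round sphere $S^d\times\{0\}$, and $\mu_{b,t}$ has density proportional to $(1+t)m_b+|t|$. At $t=-1$ and at $t=\pi/2$, the instance does not depend on $b$. Collapsing each of these two ends to a point gives the parameter space $B=S^3$.

We check that this is a model. Hausdorff continuity is clear. For $t\ge0$, the measure $\mu_{b,t}$ is the normalized pushforward of $\operatorname{Jac}(\iota_{b,t})\,d\mathrm{vol}$, where the case $t=0$ is the area formula. This gives weak continuity for $t\ge0$, and the defining formula then gives it for $t\le0$. Finally, $\Psi$ is valid on $\mathcal M_{b,t}$ exactly when $\Psi\circ\iota_{b,t}$ has no zero and has degree $\pm1$, which is an open condition.

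Individually, the instances are mild. By Lemma 3.4, their densities vary by a factor of at most $3$, compared with $e^{2.6}\approx13.5$ in the main experiment of [14]. Projection onto the first factor gives a $\sqrt2$-Lipschitz coordinate for $t\le\pi/4$, and projection onto the second does so for $t\ge\pi/4$. These coordinates send sets of diameter less than $1$ into open hemispheres. They therefore extend over the Vietoris–Rips complex at every scale below $1$, so the class is prominent throughout the family.

### 3.3. The Lower Bound

**Theorem 3.7 (Irreproducibility of spherical coordinates).** *Let $d\ge2$, $\sigma>0$ and $n\ge1$. For every procedure, there is an instance $p$ of $\mathcal F_d$ such that*

$$\mathbb P_p\big(D_p(\widehat\Psi,\Psi)\ge\pi/16\big)\ge\tfrac12\qquad\text{for every }\Psi\in\mathcal C.$$

*The same holds, possibly at another instance, with $\pi/8$ and $\frac14$ in place of $\pi/16$ and $\frac12$. In particular, $\mathcal F_d$ does not admit density-robust coordinates.*

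*Proof.* If either assertion failed, we could choose a violating target $\Psi_p$ for each $p$. By part 3 of Theorem 3.3, it therefore suffices to show that there is no selection over $B$.

Suppose that there is one. Let $K$ be the three-ball obtained from $S^2\times[-1,\pi/2]$ by collapsing only the end $t=\pi/2$. By (T4), the selection lifts over $K$ to a continuous family $\Psi_{b,t}$ of valid maps. The boundary $t=-1$ represents a single point of $B$, so

$$\Psi_{b,-1}=A(b)\Psi_0$$

for a fixed $\Psi_0$ and a continuous map $A:S^2\to O(d+1)$. Put $g(y)=\bar\Psi_0(y,0)$, which is a homotopy equivalence of $S^d$. As $t$ varies, the maps

$$(b,x)\longmapsto\bar\Psi_{b,t}\big(\iota_{b,t}(x)\big)$$

form a homotopy from $A(b)\,g(f_b(x))$ to a map that depends only on $x$.

By (T2), $A$ is homotopic to a constant $A_0$. Composing with a homotopy inverse of $A_0g$ shows that $f$ is homotopic to a map that depends only on $x$. That map has degree one, so $f$ is homotopic to the projection. This contradicts Lemma 3.5. ∎

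Conditioning on a second run shows that the same bounds hold for the distance between two independent runs on the bad instance. That instance is either a round sphere with density ratio at most $3$, or a sphere whose sampling is already uniform.

The probability $1/2$ in the theorem is optimal. Ignore the data and output one of the two factor projections according to a fair coin. On each shape at least one projection is valid, and this procedure returns it with probability $1/2$. In the worst case, no amount of data improves on this success rate, even with a tolerance of $\pi/16$.

The Procrustes loss in [14] averages over the data points, whereas $D_p$ takes a maximum. The obstruction persists for the averaged loss when the ground truth is Lipschitz, and it then requires no regularity of the output.

**Corollary 3.8 (Procrustes error).** *For every $\Lambda\ge\sqrt2$, there is $c_\Lambda>0$ with the following property. Assign to each instance of $\mathcal F_2$ a coordinate $\theta_p$ that is $\Lambda$-Lipschitz for Euclidean distances. For every $\sigma>0$, every $n$, and every measurable, possibly randomized, rule that computes $\hat\theta_1,\dots,\hat\theta_n\in S^2$ from the data,*

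$$\sup_p\ \mathbb E_p\Big[\min_{R\in O(3)}\frac1n\sum_{j=1}^n\|\hat\theta_j-R\,\theta_p(X_j)\|^2\Big]\ \ge\ c_\Lambda-\frac1{\sqrt n}.$$

*Proof.* Denote the supremum by $S$. By Kirszbraun's theorem, extend each $\theta_p$ to a $\Lambda$-Lipschitz map $\Psi_p\in\mathcal C$. There is a convergent sequence $p_k\to p$ with $D_{p_k}(\Psi_{p_k},\Psi_p)\ge\pi/8$, since otherwise Lemma 3.2 would give a selection.

Pass to a subsequence along which the parameters $(b,t)$ converge and $\Psi_{p_k}$ converges locally uniformly to a $\Lambda$-Lipschitz map $\Psi'$. Degree is preserved under uniform limits, so $\theta'=\Psi'|_{\mathcal M_p}$ is a coordinate. Upper semicontinuity gives $D_p(\Psi',\Psi_p)\ge\pi/8$.

Let $m$ be the infimum of the $\mu_a$-mass of an open ball of radius $1/(16\Lambda)$, over all $a\in B$ and all centers in $\mathcal M_a$. This mass is positive and lower semicontinuous on a compact set, so $m>0$. For each $R$, the function $\|\theta_p-R\theta'\|$ is somewhere at least $2\sin(\pi/16)>3/8$. It is thus at least $1/4$ on one of these balls, and

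$$\min_R\int\|\theta_p-R\theta'\|^2\,d\mu_p\ge m/16.$$

The left side equals $2-2\max_R\langle R,G\rangle$, where $G=\int\theta_p\,\theta'^{\mathsf T}d\mu_p$. The empirical version of $G$ has expected Frobenius error at most $n^{-1/2}$, and $\|R\|_F=\sqrt3$. Hence the expected empirical loss between $\theta_p$ and $\theta'$ is at least $m/16-2\sqrt{3/n}$.

Couple the latent samples under $p_k$ and $p$ so that they converge almost surely. Then couple the noise so that the observations coincide with probability tending to one. The loss is bounded, so passing to the limit shows that the expected loss against $\theta'$ under $p$ is at most $S$. The same is true against $\theta_p$. The square root of the loss satisfies the triangle inequality, so

$$m/16-2\sqrt{3/n}\le4S.$$

We may take $c_\Lambda=m/64$. ∎

## 4. Sharpness

The model $\mathcal F_2$ has a two-dimensional target, three parameters, and sheets that come arbitrarily close together. We first show that an example made of spheres needs each of these features. We then show that the last one can be dropped for shapes of higher dimension.

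### 4.1. When Guarantees Exist

The following is a standard type of selection principle, in the style of Uspenskij [23]. We include the proof.

**Lemma 4.1.** *Let $Z$ be a compact metric space with $\dim Z\le k$, let $\mathcal Y$ be a topological space, and let $\mathcal E\subset Z\times\mathcal Y$ be open. If every fiber $\mathcal E_z$ is nonempty and $(k-1)$-connected, then $\mathcal E$ contains the graph of a continuous map $Z\to\mathcal Y$.*

*Proof.* We construct finite open covers $\mathcal U_0,\dots,\mathcal U_k$ of $Z$. Let $K_j$ be the complex whose simplices are collections of sets, at most one from each of $\mathcal U_0,\dots,\mathcal U_j$, whose closures have a common point. Along with the covers, we construct a map $u:K_j\to\mathcal Y$ that sends each simplex into $\mathcal E_z$ for all of its common points $z$.

Start with $K_{-1}=\emptyset$. Given $K_{j-1}$ and $z\in Z$, the simplices having $z$ as a common point form a subcomplex of dimension at most $j-1$. By connectivity, $u$ extends to a map from the cone on this subcomplex into $\mathcal E_z$. The cone is compact. Hence $z$ has a neighborhood $U$ such that the image of the cone lies in every fiber over $\overline U$, and $\overline U$ meets only those earlier closures that contain $z$. Let $\mathcal U_j$ be a finite cover by such sets. Every simplex with the new vertex $U$ lies in the corresponding cone, which defines $u$ on $K_j$.

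By (T5), there are families $\mathcal V_j$ of disjoint open sets, refining $\mathcal U_j$, that together cover $Z$. A subordinate partition of unity maps each $z$ into a simplex of $K_k$ having $z$ as a common point. Composing with $u$ gives the required map. ∎

**Theorem 4.2.** *For every $\sigma>0$, a model with $\dim\mathfrak M<\infty$ admits density-robust coordinates in each of the following cases:*

1. *$d=1$, with shapes of any dimension;*
2. *$d=2$, the shapes are $2$-spheres, and $\dim\mathfrak M\le2$;*
3. *$d=2$, the shapes are $2$-spheres, and Hausdorff convergence in $\mathfrak M$ implies $C^1$ convergence of submanifolds.*

*Proof.* By Theorem 3.3, it suffices to find a selection over $\mathfrak M$. We apply Lemma 4.1 to the open set of valid pairs in $\mathfrak M\times(\mathcal C/O(d+1))$.

Restriction of functions to $\mathcal M$ has a continuous linear right inverse, given by a tubular neighborhood and a cutoff. Restricting and normalizing is therefore a homotopy equivalence from the valid maps to the space $G(\mathcal M)$ of coordinates, and it commutes with $O(d+1)$. By (T4), the fiber over $\mathcal M$ has the homotopy groups of $G(\mathcal M)$ relative to one orbit.

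In case 1, fix a coordinate $\theta$. Every coordinate has the form $\theta^{\pm1}e^{\mathbf i\phi}$, with a real function $\phi$ that is unique up to a constant in $2\pi\mathbb Z$. Shrinking $\phi$ to its mean deformation retracts $G(\mathcal M)$ onto the orbit of $\theta$. The fibers are thus weakly contractible.

In case 2, the fibers are simply connected by (T3).

In case 3, replace $\mathcal C$ by the space of $C^1$ maps, and require $\bar\Psi|_{\mathcal M}$ to be a diffeomorphism. This condition is open by hypothesis, and the fibers are weakly contractible by (T3). ∎

Case 1 explains why the difficulty is absent for circular coordinates. Modulo the orthogonal group, the circle-valued representatives of a class form a contractible space. By Lemma 3.5, sphere-valued representatives do not.

### 4.2. Shapes of Higher Dimension

The pipeline of [14] accepts any data with a prominent degree-two class. In that generality, neither a reach bound nor uniform sampling is enough.

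**Theorem 4.3.** *Let $d=2$ and $r\ge1$. There is a model consisting of a smooth family, indexed by the $r$-torus, of uniformly sampled simply connected $8$-manifolds with the following property. For every $\sigma>0$, every $n$ and every procedure, some instance $p$ satisfies*

$$\mathbb P_p\big(D_p(\widehat\Psi,\Psi)=\pi\big)\ge\frac r{r+1}\qquad\text{for every }\Psi\in\mathcal C.$$

Since the family is smooth and compact, its reach is bounded away from zero.

*Proof.* Let $L$ be the connected sum of $r$ copies of $S^3\times S^3$. It is $2$-connected, so $S^2\times L$ is simply connected with $H^2\cong\mathbb Z$. Let $e_j:S^3\to L$ be the first factor of the $j$th summand. Deform the first projection of that summand to equal $1$ near the attaching balls, and extend it by $1$ to a smooth map $u_j:L\to S^3$. Then $\deg(u_j\circ e_i)=\delta_{ij}$, and at each point at most one $u_j$ differs from $1$. Consequently, the diffeomorphisms

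$$T_j(x,y)=\big(u_j(y)\,x\,u_j(y)^{-1},\,y\big)$$

of $S^2\times L$ commute.

Let $\epsilon_1,\dots,\epsilon_r$ be the standard basis of $\mathbb Z^r$. Take the quotient of $\mathbb R^r\times S^2\times L$ by the relations $(t+\epsilon_j,z)\sim(t,T_jz)$, and embed this closed manifold in a Euclidean space. Its fibers over $\mathbb R^r/\mathbb Z^r$, with their uniform measures, form the model. They have parametrizations $\iota_t$, $t\in\mathbb R^r$, satisfying $\iota_{t+\epsilon_j}=\iota_t\circ T_j$.

For $\Psi$ valid at $t$, let $h_t(\Psi)\in\mathbb Z^r$ list the Hopf invariants of the maps

$$S^3\to S^2,\qquad v\mapsto\bar\Psi\big(\iota_t(\mathbf i,e_i(v))\big),\qquad i=1,\dots,r.$$

This vector is locally constant in $(t,\Psi)$. Two maps at aligned distance less than $\pi$ are homotopic after an orthogonal transformation, so they have the same vector by (T2).

In $\pi_3(S^2\times L)$, the map $T_j$ adds $\delta_{ij}$ times the class of the Hopf map $v\mapsto v\mathbf iv^{-1}$ to the class of $(\mathbf i,e_i)$. A valid map has degree $\pm1$ on the factor $S^2$. Normalizing the Hopf map to have invariant $1$, we obtain

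$$h_{t+k}(\Psi)=h_t(\Psi)+k\qquad(k\in\mathbb Z^r).$$

Let $U$ be the set of $t$ for which, with probability greater than $1/(r+1)$, the output is valid and $h_t(\widehat\Psi)=0$. It is open by Lemma 3.1. The translate $U+k$ is the corresponding set for the value $k$, so no point lies in more than $r$ translates.

If the theorem failed, these translates would cover $\mathbb R^r$. By compactness of the torus, so would the translates of a bounded open subset of $U$. This contradicts (T5). ∎

For $r=1$, the same proof works with $L=S^3$, so the shapes can be taken to be copies of $S^2\times S^3$.

## 5. Conclusion

We have shown that a uniform guarantee for density-robust coordinates is equivalent to a continuous choice of coordinates across the shapes under consideration. On finite-dimensional families, such a choice always exists when the target is the circle. For every higher-dimensional sphere, it fails on an explicit three-parameter family. Any uniform guarantee for the method of [14] under noise therefore needs hypotheses beyond a prominent class, a Lipschitz representative and a bounded density ratio.

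Our results have several limitations. The lower bounds need positive noise, and the bad instance may depend on the sample size, so they do not exclude consistency on one fixed shape. They also do not conflict with the experiments in [14], which concern the round sphere. We do not claim that the angles $\pi/16$ and $\pi/8$ are optimal. The procedures in Theorem 4.2 are given by an existence argument, and that theorem does not show that the subsampling method is consistent.

Two questions seem natural. The first is whether the failure probability can approach $1$ on families of $2$-spheres, as it does for the manifolds in Theorem 4.3. The second concerns the projective extension proposed in [14]: does some fixed $\mathbb{CP}^k$ remove the obstruction for all finite-dimensional families of $2$-spheres?
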